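\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Componentwise Backward Stability Forces the Classical\\ Communication Cost of Cholesky Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication lower bounds for Cholesky decomposition usually assume that the algorithm performs a prescribed set of arithmetic operations. We replace this by an assumption on accuracy. We consider arbitrary straight-line programs over $+,-,\times,/,\sqrt{\ }$ that are nonsingular at some positive diagonal matrix, in the standard $(1+\delta)$ model of rounding. First, we show that a program satisfying $|A-\hat L\hat L^T|\le\gamma|\hat L||\hat L|^T$, for any finite $\gamma$, can be pruned into a classical algorithm without adding communication. The pruned program performs all $\binom n3$ off-diagonal updates of the Cholesky recurrence with unit pivots. This extends the reduction of Ballard, Demmel, Holtz and Schwartz from classical algorithms to all such stable ones. With a fast memory of $M=o(n^2)$ words, each of them moves at least $(1-o(1))\,n^3/(3\sqrt{2M})$ words, even with recomputation, and the constant is sharp. Each also obeys the classical parallel bounds and has depth $\Omega(n)$. Second, we treat programs, Strassen-based ones included, that satisfy only a first-order normwise error bound with constant $\kappa$ on one block of the matrix. These move $\Omega(n^3/(\kappa\sqrt M))-M$ words.
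\end{abstract}

\section{Introduction}

The Cholesky decomposition writes a real symmetric positive definite $n$-by-$n$ matrix as $A=LL^T$, with $L$ lower triangular and positive on its diagonal. The time needed to compute it is often governed by communication, that is, by the data moved between levels of memory or between processors. Ballard, Demmel, Holtz and Schwartz \cite{BDHS10} bounded this cost from below for \emph{classical} algorithms, which evaluate the textbook formulas with the sums taken in any order. Their Main Theorem turns such an algorithm into a classical algorithm for matrix multiplication of order $n/3$, and loses a constant factor in communication. It excludes any use of the distributive law.

A user is usually indifferent to which operations are performed, provided that the answer is accurate. We therefore ask whether some other algorithm can keep the error bound of the classical one and communicate less. In the model below, we show that it cannot.

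\subsection{Communication and rounding model}\label{sec:model}

An \emph{algorithm} is a straight-line program, viewed as a directed acyclic graph. Its vertices are the inputs $a_{ij}$ ($i\ge j$), real constants, and operations $+,-,\times,/,\sqrt{\ }$. We list them in topological order, with inputs and constants first. One vertex is the output for each entry of the lower triangle of $L$.

Throughout, algorithms are assumed to be \emph{regular}. This means that there is a positive diagonal matrix $D$ such that, in exact arithmetic, all divisors are nonzero and all radicands are positive at $A=D$, and the output is the Cholesky factor for every symmetric $A$ near $D$. Nothing is required of other inputs. A program with branches is thus covered if none of its comparisons is a tie at $D$. If it also pivots symmetrically, the permutation is constant near $D$, and we rename the inputs.

In the standard model of rounding \cite{DDHK08,Higham02}, the result of each operation $v$ is multiplied by its own factor $y_v=1+\delta_v$, where $\delta_v$ is arbitrary subject to $|\delta_v|\le u$. A fused multiply-add counts as two operations. Accuracy guarantees that rely on the bit representation of numbers lie outside this model. Let $\hat L$ be the computed factor. We call an algorithm \emph{stable} if there are $u>0$ and $\gamma<\infty$ such that
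\begin{equation}\label{eq:stable}
|A-\hat L\hat L^T|\le\gamma\,|\hat L|\,|\hat L|^T
\end{equation}
entrywise, for all symmetric $A$ near $D$ and all admissible errors. Both $u$ and $\gamma$ may depend on $n$ in any way. Classical algorithms satisfy \eqref{eq:stable} with $\gamma=O(nu)$ for every order of summation \cite[\S10.1]{Higham02}. See \cite{Grade26} for the practical value of componentwise bounds for Cholesky decomposition.

A \emph{schedule} executes an algorithm by evaluating vertices, transferring words and discarding words, until every output is stored somewhere. It may evaluate a vertex many times, always with the same result. In the sequential case the inputs start in slow memory, and evaluations take place in a fast memory of $M$ words. In the parallel case each of $P$ processors has a memory of $M$ words, which initially holds only inputs, possibly replicated. We treat the sequential case as $P=1$, regarding a read as receiving a word and a write as sending one.

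The \emph{bandwidth cost} $Q$ is the largest number of words sent and received by one processor, and the \emph{latency cost} is the corresponding number of messages. A message holds at most $M$ words, so the latency cost is at least $Q/M$.

\subsection{Communication Lower Bounds}

The $\Omega(n^3/\sqrt M)$ bound of \cite{BDHS10} rests on the bounds for classical matrix multiplication in \cite{HK81,ITT04}. It was extended in \cite{BDHS11} to computations that have the form of three nested loops. Beaumont, Eyraud-Dubois, Langou and V\'erit\'e \cite{BELV22} then showed that the leading term for classical sequential Cholesky is $n^3/(3\sqrt{2M})$. Smaller bounds hold for Strassen-like recursions \cite{BDHS12,BDS17}. Each of these results prescribes the form of the arithmetic.

The closest precedent for an assumption on accuracy is due to Miller \cite{Miller75}. He proved that a strong stability requirement forces $n^3$ multiplications in any program over $+,-,\times$ for the matrix product. To bound communication sharply we need more than a count of products: we need the paths that connect them. These are described by the recurrence
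\begin{equation}\label{eq:rec}
\ell_{ij}=a_{ij}-\sum_{k<j}\ell_{ik}\ell_{jk},\qquad 1\le j<i\le n,
\end{equation}
which is the off-diagonal part of the Cholesky formulas with the pivots set to~$1$. We omit the pivots because stable algorithms can divide by them in different places, as the $LDL^T$ variant does.

To \emph{prune} an algorithm is to delete vertices, change signs, and replace operations by copies of one of their operands.

\begin{theorem}[Main Theorem]\label{thm:main}
Every regular stable algorithm for the Cholesky decomposition of order $n$ can be pruned into
\begin{enumerate}
\item[(a)] a classical algorithm for \eqref{eq:rec}, of the same order $n$, and
\item[(b)] a classical algorithm for multiplying two matrices of order $\lfloor n/3\rfloor$.
\end{enumerate}
Any sequential or parallel schedule of the original algorithm executes the pruned ones, with no increase in words, messages, memory or arithmetic.
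\end{theorem}

Classical algorithms are stable, so (b) contains the Main Theorem of \cite{BDHS10}. Part (a) retains $\binom n3$ products instead of $n^3/27$, together with their dependencies. It gives the following conclusions for every regular stable algorithm and every schedule.
\begin{enumerate}
\item\label{con:seq} The sequential bandwidth cost is at least $(1-o(1))\,n^3/(3\sqrt{2M})$ when $M=o(n^2)$.
\item\label{con:par} The parallel bandwidth cost is at least $(1-o(1))\,n^3/(3P\sqrt{2M})$ when $M=o(n^2/P^{2/3})$.
\item\label{con:rounds} If $P\le n^2$, a schedule that runs in synchronous rounds with parallel arithmetic cost $O(n^3/P)$ needs $\Omega(\sqrt P)$ rounds, whatever the memory size. The underlying tradeoff is due to Solomonik, Carson, Knight and Demmel \cite{SCKD14} in the classical case.
\item\label{con:depth} The algorithm has depth at least $2(n-2)$, although depth $O(\log^2n)$ is possible without \eqref{eq:stable}. This proves an instance of the conflict between parallelism and stability that Demmel \cite{Demmel92} illustrated by examples.
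\end{enumerate}

Our second result concerns weaker error bounds. Let $n=3m$, partition all matrices into blocks of order $m$, and put $E=\hat L\hat L^T-A$. We consider two conditions, each required for every fixed $A$ near $D$ as $u\to0$:
\begin{align}
\|E_{32}\|_F&\le\kappa u\,\bigl(\|L_{31}\|_F\|L_{21}\|_F+\|L_{32}\|_F\|L_{22}\|_F\bigr)+o(u),\label{eq:block}\\
|E|&\le\kappa u\,|L||L|^T+o(u).\label{eq:first}
\end{align}
The second implies the first. We need them only when additions and subtractions are exact, and classical algorithms then have $\kappa\le2$. For these two conditions, a repeated evaluation counts as a new vertex with its own error.

\begin{theorem}\label{thm:trade}
If a regular algorithm satisfies \eqref{eq:block}, then its bandwidth cost satisfies
\[
Q\ge\frac{(n/3)^3}{2\sqrt2\,\kappa P\sqrt M}-M .
\]
If it satisfies \eqref{eq:first} for some finite $\kappa$, then this inequality holds with $\kappa$ replaced by $1$.
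\end{theorem}

\subsection{Communication Upper Bounds}

Known classical algorithms match these bounds, so they are optimal among all regular stable algorithms. The sequential algorithm of \cite{BELV22} attains the constant in Conclusion~\ref{con:seq}, in the limit where $M$ is large and $n$ is large compared with $M$. In the parallel case with $M=\Theta(n^2/P)$, the ScaLAPACK algorithm is within a factor $O(\log P)$ of the bandwidth and latency bounds \cite{BDHS10}. Table~\ref{tab} compares the old and new lower bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|l|}\hline
Algorithms & Bandwidth lower bound & Source\\\hline\hline
Classical & $\Omega\bigl(n^3/(P\sqrt M)\bigr)$ & \cite{BDHS10}\\
Classical, $P=1$ & $(1-o(1))\,n^3/(3\sqrt{2M})$ & \cite{BELV22}\\\hline
Regular, satisfying \eqref{eq:stable} & $(1-o(1))\,n^3/(3P\sqrt{2M})$ & Corollary~\ref{cor:words}\\
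Regular, satisfying \eqref{eq:first} & $\Omega\bigl(n^3/(P\sqrt M)\bigr)$ & Theorem~\ref{thm:trade}\\
Regular, satisfying \eqref{eq:block} & $\Omega\bigl(n^3/(\kappa P\sqrt M)\bigr)-M$ & Theorem~\ref{thm:trade}\\\hline
\end{tabular}
\caption{Lower bounds for $M=o(n^2/P^{2/3})$. Dividing by $M$ gives the latency bounds.}\label{tab}
\end{table}

In \S\ref{sec:lower} we prove the Main Theorem and Conclusions~\ref{con:seq}--\ref{con:depth}. In \S\ref{sec:weak} we prove Theorem~\ref{thm:trade}, and show that the Main Theorem fails if \eqref{eq:stable} is weakened to \eqref{eq:first}.

\section{Communication Lower Bounds}\label{sec:lower}

The reduction in \cite{BDHS10} runs the Cholesky algorithm over the reals extended by two symbols that absorb unwanted sums. That arithmetic is not distributive, so a general algorithm need not remain correct in it. We instead expand each computed value to second order about the diagonal matrices, as in Strassen's elimination of divisions \cite{Strassen73}. Following Miller \cite{Miller75}, we test each value by varying its rounding error. All rounding factors are kept as independent variables, which prevents different paths of the computation from cancelling.

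\paragraph{Classical Algorithms.}
An \emph{entry} is a pair $e=(i,j)$ with $i>j$, and $j$ is its column. Its $j$ \emph{terms} are $a_{ij}$ and $-\ell_{ik}\ell_{jk}$ for $k<j$. In a \emph{classical algorithm for} \eqref{eq:rec}, each vertex belongs to one entry and holds the sum of a nonempty set of that entry's terms. It is \emph{complete} if it holds all of them. Each vertex is one of the following:
\begin{itemize}
\item an input, or a copy of another vertex;
\item a term $-\ell_{ik}\ell_{jk}$, formed from complete vertices of $(i,k)$ and $(j,k)$;
\item the sum of two vertices of the same entry that hold disjoint sets of terms.
\end{itemize}
Every entry has a complete output vertex. Different vertices may hold the same sum.

\paragraph{The Computed Factor as a Coordinate System.}
Fix a regular stable algorithm. Let $d$ be the diagonal of $A$, let $a$ and $x$ be the strictly lower triangular parts of $A$ and $\hat L$, and let $y$ be the vector of rounding factors. By regularity, every vertex is an analytic function of $(d,y,a)$ near the base point $(\operatorname{diag}D,\mathbf 1,0)$. All functions below are germs at this point, and ``nonzero'' means not identically zero. We identify vertices with their values, and write $x_e$ for the output vertex of $e$. Any operation that is identically zero is replaced by the constant $0$, which changes no value.

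We expand functions in powers of $a$. The coefficients lie in the integral domain $K$ of analytic germs in $(d,y)$, and linear algebra is done over its field of fractions. We write $v^0$ for the constant term of $v$, and $[a_e]v$, $[a_ea_f]v$ for other coefficients.

An operation $v$ equals $y_v$ times a function independent of $y_v$, and no earlier vertex depends on $y_v$. This gives a fact that we use twice:
\begin{quote}
$(*)$ If some monomial in $a$ has the same nonzero coefficient, up to sign, in two distinct vertices, then neither vertex is an operation.
\end{quote}

At $y=\mathbf1$ the Cholesky formulas give
\begin{equation}\label{eq:taylor}
x_{ij}=d_j^{-1/2}\Bigl(a_{ij}-\sum_{k<j}a_{ik}a_{jk}/d_k\Bigr)+O(\|a\|^3).
\end{equation}
By the inverse function theorem, $(d,y,x)$ is a second system of analytic coordinates, so we may also expand in powers of $x$ over $K$.

For $e=(i,j)$, let $I_e$ be the set of functions in which every monomial in $x$ is divisible by one of
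\[
x_{ij},\quad x_{i1}x_{j1},\quad\dots,\quad x_{i,j-1}x_{j,j-1}.
\]
Setting some of the variables $x_f$ to zero, with $d$ and $y$ left free, defines a coordinate subspace. Call it \emph{$e$-free} if all these generators vanish on it. The generators are squarefree, so a function lies in $I_e$ exactly when it vanishes on every $e$-free subspace. Analytic germs on a subspace form an integral domain, and hence
\begin{equation}\label{eq:cancel}
\lambda v\in I_e\ \text{ and }\ \lambda^0\ne0\quad\Longrightarrow\quad v\in I_e .
\end{equation}
Here $\lambda^0$ is the constant term in $x$; the next lemma shows that it equals the constant term in $a$. We also note that, for $k<j<i$,
\begin{equation}\label{eq:three}
x_{ik}x_{jk}\in I_f\quad\text{only if}\quad f\in\{(i,j),(i,k),(j,k)\}.
\end{equation}

\begin{lemma}\label{lem:coord}
For every entry $e$ we have $a_e\in I_e$, and $a_e=\rho_ex_e+O(\|x\|^2)$ with $\rho_e\in K$ nonzero. Every function $v$ has the same constant term in both expansions, and $[x_e]v=\rho_e[a_e]v$. If $k<j<i$ and $[a_{ik}]v=[a_{jk}]v=0$, then
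\begin{equation}\label{eq:convert}
[x_{ik}x_{jk}]v=\rho_{ik}\rho_{jk}\,[a_{ik}a_{jk}]v+\sigma_{ijk}\,[a_{ij}]v,
\end{equation}
where $\sigma_{ijk}\in K$ does not depend on $v$.
\end{lemma}

\begin{proof}
On an $e$-free subspace, entry $e$ vanishes in both $|\hat L||\hat L|^T$ and $\hat L\hat L^T$. By \eqref{eq:stable}, $a_e$ vanishes there too, so $a_e\in I_e$. Thus $a_e$ has no constant term, and its linear part is a multiple $\rho_ex_e$. By \eqref{eq:taylor}, $\rho_e\neq0$. The other claims follow by substituting these series into the expansion of $v$ in $a$, using \eqref{eq:three} and taking $\sigma_{ijk}=[x_{ik}x_{jk}]a_{ij}$.
\end{proof}

\paragraph{Small Vertices.}
Call a vertex \emph{small} if its constant term is zero. The off-diagonal inputs and outputs are small, and no square root is.

Both operands of a small sum or difference are small. Otherwise their constant terms would be nonzero and equal up to sign. By $(*)$ the operands would then coincide, or each would be a diagonal input or a constant. In either case the operation would be identically zero. So every small vertex is of one of four kinds:
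\begin{enumerate}
\item[(i)] an off-diagonal input, or the constant $0$;
\item[(ii)] a multiplication of two small vertices, which we call a \emph{product};
\item[(iii)] a sum or difference of small vertices;
\item[(iv)] a small vertex multiplied or divided by a vertex $b$ that is not small.
\end{enumerate}
Let $H$ be the graph on the small vertices that has one edge $w\to v$ whenever $v$ is of kind (iii) or (iv) and $w$ is a small operand of $v$. Its sources are the vertices of kinds (i) and (ii). At $a=0$, the derivative of a small operation $v$ with respect to an operand $w$ vanishes unless $w\to v$ is an edge of $H$. For an edge it equals $y_vc_{wv}$, where $c_{wv}$ is one of $\pm1$, $2$, $b^0$, $1/b^0$. For $v$ of kind (iii) or (iv),
\begin{equation}\label{eq:prop}
v=y_v\sum_{w\to v}c_{wv}\,w+r_v,
\end{equation}
where $r_v=0$ in case (iii) and $r_v=w\cdot O(\|a\|)$ in case (iv).

\begin{lemma}\label{lem:paths}
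Let $v$ be small and let $e$ be an entry.
\begin{enumerate}
\item[(a)] $[a_e]v\ne0$ if and only if $H$ has a path from $a_e$ to $v$.
\item[(b)] If $H$ has a path from $v$ to $x_e$, then $v\in I_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi(w,v)$ be the sum, over the paths of $H$ from $w$ to $v$, of the product of the derivatives at $a=0$ along the path. We first show that $\pi(w,v)\ne0$ whenever a path exists. If $z$ is a small operation, the derivative of any vertex with respect to $y_z$ is a multiple of $z$, so it vanishes at $a=0$. Therefore the edge coefficients $c$ do not depend on the rounding factors of small operations. Distinct paths from $w$ to $v$ have distinct vertex sets. They contribute distinct monomials in these factors, with nonzero coefficients, and so cannot cancel.

By \eqref{eq:prop}, $[a_e]v=\pi(a_e,v)$, which proves (a).

Part (b) is trivial for the constant $0$. If $v$ is an input $a_f$, then (a) gives $[a_f]x_e\ne0$, so $f=e$ and $v\in I_e$ by Lemma~\ref{lem:coord}. Now let $v$ be an operation. With $a$ fixed, $\partial x_f/\partial y_v=\mu_f\,v/y_v$, where $\mu_f$ is the derivative of $x_f$ with respect to an additive change of $v$. By the chain rule, $\mu_e^0=\pi(v,x_e)\ne0$. Write $a_e=\Psi(d,y,x)$ and differentiate this identity in $y_v$, with $a$ fixed:
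\[
0=\frac{\partial\Psi}{\partial y_v}+\lambda v,\qquad
\lambda=\frac1{y_v}\sum_f\mu_f\frac{\partial\Psi}{\partial x_f}.
\]
Since $\Psi\in I_e$, also $\partial\Psi/\partial y_v\in I_e$. Moreover $\lambda^0=\rho_e\mu_e^0/y_v\ne0$. Now apply \eqref{eq:cancel}.
\end{proof}

\paragraph{Final Vertices.}
We next locate the vertices that will hold $\ell_e$. For $e=(i,j)$, let $R_e$ consist of the small vertices whose linear part involves only $a_e$ and variables in columns greater than $j$. By Lemma~\ref{lem:paths}(a), $R_e$ is closed under taking predecessors in $H$. Define the \emph{signature} of $v\in R_e$ as
\[
s_e(v)=\bigl([a_{ij}]v,\ [a_{i1}a_{j1}]v,\ \dots,\ [a_{i,j-1}a_{j,j-1}]v\bigr)\in K^j .
\]
Linear parts of vertices in $R_e$ contain no variable from a column less than $j$. So $r_v$ in \eqref{eq:prop} contributes nothing to the signature, and
\begin{equation}\label{eq:sig}
s_e(v)=y_v\sum_{w\to v}c_{wv}\,s_e(w)\qquad\text{for every $v\in R_e$ that is not a source of $H$.}
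\end{equation}

Call $v$ \emph{$e$-final} if $v\in R_e$, $[x_{ij}]v\ne0$, and $[x_{ik}x_{jk}]v=0$ for all $k<j$. The output $x_e$ is $e$-final. By Lemma~\ref{lem:coord}, these $j$ coefficients in $x$ arise from $s_e(v)$ by an invertible linear map that does not depend on $v$. Hence $v\in R_e$ is $e$-final exactly when $s_e(v)$ is a nonzero multiple of $s_e(x_e)$. By \eqref{eq:taylor}, all coordinates of such a signature are nonzero.

\begin{lemma}\label{lem:operands}
Let $g$ be a product with a path in $H$ to $x_{ij}$, and suppose that $[a_{ik}a_{jk}]g\ne0$ for some $k<j$. Then this $k$ is unique, one operand of $g$ is $(i,k)$-final, and the other is $(j,k)$-final.
\end{lemma}

\begin{proof}
Write $g=y_gpq$. By Lemma~\ref{lem:paths}(b), $g\in I_{ij}$. After setting $x_{ij}=0$, the quadratic part of $g$ therefore has the form $\sum_{h<j}c_hx_{ih}x_{jh}$. By \eqref{eq:convert}, $c_h\ne0$ exactly when $[a_{ih}a_{jh}]g\ne0$. The rank of this quadratic form is twice the number of nonzero $c_h$. It is also a product of two linear forms, so its rank is at most $2$. Thus only $c_k$ is nonzero. By unique factorization, the linear parts of $p$ and $q$ are, in a suitable order,
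\[
\alpha x_{ik}+\alpha'x_{ij}\quad\text{and}\quad\beta x_{jk}+\beta'x_{ij},\qquad\alpha,\beta\ne0.
\]
Since $j>k$, we have $p\in R_{ik}$ and $q\in R_{jk}$.

Let $h<k$, and restrict to the subspace on which only $x_{ih}$, $x_{kh}$ and $x_{jk}$ may be nonzero. It is $(i,j)$-free, so $pq$ vanishes on it. The function $q$ does not vanish on it, because $\beta\ne0$. So $p$ does, and $[x_{ih}x_{kh}]p=0$. Hence $p$ is $(i,k)$-final. The same argument with $x_{jh}$, $x_{kh}$ and $x_{ik}$ applies to $q$.
\end{proof}

Call an $e$-final vertex \emph{minimal} if none of its immediate predecessors in $H$ is $e$-final. Every $e$-final vertex is reachable in $H$ from a minimal one. The next lemma shows that all uses of an entry come from a single summation, of which only the last addition can be repeated.

\begin{lemma}\label{lem:twins}
Let $e=(i,j)$. If $j=1$, the only minimal $e$-final vertex is $a_e$. If $j>1$, all minimal $e$-final vertices are sums or differences of the same two vertices.
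\end{lemma}

\begin{proof}
Write $s=s_e$. Among the inputs and constants in $R_e$, only $a_e$ has a nonzero signature, namely $(1,0,\dots,0)$. The signature of a product has first coordinate zero. So a source of $H$ is $e$-final only if $j=1$ and the source is $a_e$.

Let $z$ be a minimal $e$-final vertex that is not a source. If the signatures of its predecessors spanned only a line, then by \eqref{eq:sig} one of them would be $e$-final. So $z$ has two predecessors $p,q$ with independent signatures. In particular $j>1$, which settles the case $j=1$. The vertex $z$ is of kind (iii), and $s(z)$ is proportional to $s(p)+\epsilon s(q)$ with $\epsilon=\pm1$.

Let $z'$ be another minimal $e$-final vertex, with corresponding $p',q',\epsilon'$. The signatures of $z$ and $z'$ are proportional, so
\begin{equation}\label{eq:wedge}
\bigl(s(p)+\epsilon s(q)\bigr)\wedge\bigl(s(p')+\epsilon's(q')\bigr)=0 .
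\end{equation}
We may assume that $q$ is the last of $p,q,p',q'$ in the topological order. It is an operation, because $p$ and $q$ cannot both be $a_e$. Write $s(q)=y_qt$. Neither $t$ nor the signature of an earlier vertex depends on $y_q$, so we may compare powers of $y_q$ in \eqref{eq:wedge}.

If $q\notin\{p',q'\}$, we find that $s(p)$ and $t$ are both proportional to the nonzero vector $s(p')+\epsilon's(q')$. This contradicts their independence. So we may take $q'=q$. The coefficient of $y_q^0$ gives $s(p')=c\,s(p)$ for some scalar $c$. The coefficient of $y_q^1$ then gives $(\epsilon'-\epsilon c)\,s(p)\wedge t=0$, so $c=\pm1$. If $p\ne p'$, then by $(*)$ neither is an operation, and both would have to be $a_e$. Hence $p=p'$.
\end{proof}

\paragraph{The Reduction.}
Algorithm~\ref{alg:prune} extracts the classical algorithm. It acts on the program and not on the data, so it has no cost at run time.

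\begin{algorithm}[ht]
\caption{Pruning a stable algorithm}\label{alg:prune}
\begin{algorithmic}[1]
\FOR{each entry $e=(i,j)$}
\STATE Choose a minimal $e$-final vertex $z_e$ that has a path in $H$ to $x_e$.
\STATE\label{st:walk} For each of the $j$ coordinates of $s_e$, walk backward in $H$ from $z_e$ to a source, through vertices at which this coordinate is nonzero.
\STATE In the union of these paths, keep one outgoing edge at each vertex other than $z_e$. Let $T_e$ be the tree traced from the $j$ sources along the kept edges.
\STATE In $T_e$, let each product compute the negated product of its operands, each vertex with two children add them, and each vertex with one child copy it.
\STATE Give every other minimal $e$-final vertex the instruction of $z_e$.
\STATE Let every remaining $e$-final vertex copy an $e$-final immediate predecessor.
\ENDFOR
\STATE Delete the vertices that lie in no $T_e$ and are final for no entry.
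\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prune}
Algorithm~\ref{alg:prune} is well defined and produces a classical algorithm for \eqref{eq:rec}.
\end{lemma}

\begin{proof}
The walks in Step~\ref{st:walk} exist by \eqref{eq:sig}, since every coordinate of $s_e(z_e)$ is nonzero. The first walk ends at $a_e$. The walk for $a_{ik}a_{jk}$ ends at a product $g_k$ to which Lemma~\ref{lem:operands} applies. So the $g_k$ are distinct, and the operands of $g_k$ are final for $(i,k)$ and $(j,k)$. As $H$ is acyclic, the kept edges lead from each of these sources to $z_e$. Thus $T_e$ is a tree with root $z_e$ and leaves $a_e,g_1,\dots,g_{j-1}$. Its vertices with two children are of kind (iii). By Lemma~\ref{lem:twins}, the other minimal $e$-final vertices have the operands needed to execute the instruction of $z_e$.

We must check that no vertex is given two roles. Every $v\in T_e$ lies in $I_e$, by Lemma~\ref{lem:paths}(b). It also has a nonzero signature, so its expansion in $x$ contains $x_{ij}$ or some $x_{ik}x_{jk}$. There are four cases.
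\begin{itemize}
\item Suppose that $v\in T_e\cap T_f$ with $e\ne f$. Since $v\in I_f$, it does not contain the monomial $x_e$. So it contains some $x_{ik}x_{jk}$, and by \eqref{eq:three} the column of $f$ is less than that of $e$. By symmetry the reverse also holds, a contradiction.
\item Suppose that $v$ is $e$-final and $f$-final with $e\ne f$. By the definition of $R_e$ and $R_f$, each of the two columns exceeds the other, a contradiction.
\item Suppose that $v$ is $e$-final and lies in $T_f$. Then $v\in I_f$ contains the monomial $x_e$, so $e=f$.
\item Suppose that $v\in T_e\setminus\{z_e\}$ is $e$-final. Then $j>1$, and some minimal $e$-final vertex $z$ has a path through $v$ to an operand of $z_e$. By Lemma~\ref{lem:twins} this is also an operand of $z$, which gives a cycle.
\end{itemize}
So the instructions are consistent, and they use no deleted vertex. By induction along the topological order, each vertex of $T_e$ holds the sum of the terms at the leaves of its subtree, and each $e$-final vertex is complete. In particular $x_e$ holds $\ell_e$.
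\end{proof}

\begin{proof}[Proof of the Main Theorem]
Part (a) is Lemma~\ref{lem:prune}. For (b), let $m=\lfloor n/3\rfloor$. Keep only the inputs $a_{ik}$ with $k\le m<i\le3m$, and the products $\ell_{ik}\ell_{jk}$ with $k\le m<j\le2m<i\le3m$. Delete the vertices left without a term, and turn each addition with one remaining operand into a copy. The complete vertices of $(i,k)$ with $k\le m<i\le 3m$ now hold $a_{ik}$. After a change of sign in the products, output $(i,j)$ holds $\sum_{k\le m}a_{ik}a_{jk}$. This is a classical computation of $A_{31}A_{21}^T$, valid for arbitrary blocks $A_{31}$ and $A_{21}$.

In both pruned algorithms, each vertex uses only operands that it had before. So the original schedule can be run as it is, with dummy words in place of deleted vertices.
\end{proof}

\paragraph{Communication Analysis.}
The bound in \cite{BELV22} is stated for sequential schedules that perform each update once, in place. Our pruned algorithm may have arbitrary summation trees, and its schedule may recompute, so we give a proof that allows both. The division into segments comes from \cite{HK81,ITT04}, and the segment length $2M$ from \cite{SLLG17,BELV22}. The count of products within a segment is that of \cite[Theorem~4.1]{BELV22}.

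\begin{corollary}\label{cor:words}
Every sequential or parallel schedule of a regular stable algorithm has bandwidth cost
\[
Q\ \ge\ \frac{n(n-1)(n-2)}{3P\sqrt{2M}}-\frac{n^2}{2P}-3M .
\]
\end{corollary}

\begin{proof}
Run the classical algorithm of Theorem~\ref{thm:main}(a), ignore dummy words, and arrange the steps of all processors in one valid sequence. For an entry $e=(i,j)$ with $j>1$, the \emph{completion} of $e$ is the first step that creates a complete word of $e$. For each $k<j$, trace the term $-\ell_{ik}\ell_{jk}$ back from this word. This gives a chain of words of $e$ that begins at one evaluation of the product. Call that evaluation \emph{essential}. There are $\binom n3$ essential evaluations and fewer than $n^2/2$ completions. Call a word of $e$ \emph{anchored} if its terms include $a_e$, and \emph{loose} otherwise.

Fix a processor, and let $C$ be the number of completions that it performs. At any time, let
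\begin{align*}
\Phi={}&\#\{\text{anchored words received so far}\}+\#\{\text{words sent so far}\}\\
&+\#\{\text{completions so far}\}+\#\{\text{loose words now in memory}\},
\end{align*}
all counted on this processor. Then $\Phi$ starts at $0$, rises by at most $1$ in a step, and never exceeds $Q+C+M$. Cut the sequence where $\Phi$ first reaches $2M,4M,\dots$. There are at most $(Q+C+3M)/(2M)$ segments, and the net increase of $\Phi$ over each is at most $2M$.

Fix a segment. Give an entry one token for each of the following on this processor:
\begin{enumerate}
\item[(1)] an anchored word of the entry that is present at the start, or is received in the segment;
\item[(2)] a word of the entry sent in the segment, or its completion in the segment;
\item[(3)] a loose word of the entry that is present at the end.
\end{enumerate}
The number of tokens equals the increase of $\Phi$ plus the number of words present at the start. It is therefore at most $3M$. An evaluation creates an anchored word only from an anchored word of the same entry. So an entry that has an anchored word in memory at any time in the segment has a token of type (1).

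Let $U$ be the set of entries that supply operands to the essential evaluations of this processor in the segment. Let $V$ be the set of entries to which these evaluations belong. Every $e\in U$ has a token of type (1). For $e\in V$, follow the chain of one such evaluation forward. If it reaches the completion or leaves the processor within the segment, then $e$ has a token of type (2). Otherwise a word of the chain is in memory at the end, and the completion comes later. In this case $e\notin U$, and that word gives $e$ a token of type (1) or (3). Therefore $|U|+|V|\le3M$.

Suppose that $U$ has $n_k$ entries in column $k$. The number of these essential evaluations with inner index $k$ is at most $\min(n_k^2/2,|V|)\le n_k\sqrt{|V|/2}$. Their total is at most
\[
|U|\sqrt{|V|/2}\le2M\sqrt{M/2},
\]
since the maximum subject to $|U|+|V|\le3M$ is at $|U|=2M$, $|V|=M$. So the processor performs at most $(Q+C+3M)\sqrt{M/2}$ essential evaluations. Summing over processors gives
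\[
\binom n3\le\Bigl(PQ+\frac{n^2}2+3PM\Bigr)\sqrt{M/2},
\]
which is the claim.
\end{proof}

Conclusions~\ref{con:seq} and~\ref{con:par} follow. For $M=O(n^2/P)$ and sufficiently large $P$, we obtain $\Omega(n^2/\sqrt P)$ words and $\Omega(\sqrt P)$ messages.

We turn to bounds that do not involve $M$. A parallel schedule has $S$ \emph{rounds} if it is divided into $S$ consecutive phases, and a word sent in one phase can be used by its receiver only in later phases. Its \emph{parallel arithmetic cost} $F$ is the sum, over the rounds, of the largest number of operations evaluated by one processor. The argument below follows the idea of \cite{SCKD14}.

\begin{corollary}\label{cor:rounds}
Let $n\ge3$. Every regular stable algorithm has a path of at least $2(n-2)$ operations, and each of its schedules with $S$ rounds satisfies $F\ge(n-2-2S)^3/(6S^2)$.
\end{corollary}

\begin{proof}
We again work with the pruned algorithm. For $2\le j\le n-1$, every complete word of $(j+1,j)$ descends from a complete word of $(j,j-1)$ through a multiplication and an addition. This gives the path. It also shows that the round $\tau_j$ in which $(j+1,j)$ is first completed is nondecreasing in $j$.

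Suppose that $\tau_j=\tau$ exactly for the $b_\tau\geq1$ indices $j_0,\dots,j_1$. By \eqref{eq:rec}, the first complete word of $(j_1+1,j_1)$ descends from an evaluation of each product $\ell_{rt}\ell_{st}$ with $j_0<t<s<r\le j_1+1$. Each of these evaluations descends from a complete word of $(j_0+1,j_0)$. So all $\binom{b_\tau}3$ of them occur in round $\tau$. Their results are used within that round, so they occur on the processor that completes $(j_1+1,j_1)$. Put $b_\tau=0$ for the other rounds. Then
\[
F\ge\sum_\tau\binom{b_\tau}3\ge\frac16\sum_\tau\max(b_\tau-2,0)^3,\qquad\sum_\tau b_\tau=n-2,
\]
and convexity gives the bound.
\end{proof}

Thus either $S\ge(n-2)/4$ or $FS^2=\Omega(n^3)$. This yields Conclusion~\ref{con:rounds}, and the path gives the lower bound in Conclusion~\ref{con:depth}.

\section{Lower Bounds under Weaker Error Bounds}\label{sec:weak}

\paragraph{Two Examples.}
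An algorithm that satisfies \eqref{eq:first} need not contain a classical algorithm for \eqref{eq:rec}. The entries of $L$ and $L^{-1}$ can be expressed by minors and square roots, so they have regular algorithms of depth $O(\log^2n)$ \cite{Berkowitz84}. Compute $\tilde L=L+O(u)$ in this way, and apply one step of refinement, in the spirit of Skeel \cite{Skeel80}. That is, form $R=A-\tilde L\tilde L^T$ by inner products and return
\[
\hat L=\tilde L+\tilde L\,\operatorname{low}(\tilde L^{-1}R\tilde L^{-T}),
\]
where $\operatorname{low}$ keeps the strictly lower triangle and half of the diagonal. The correction $G$ solves $G\tilde L^T+\tilde LG^T=R$. Since $R=O(u)$, the errors made in computing $G$ from $R$ are $O(u^2)$. To first order, $E$ therefore comes only from the errors in forming $R$ and in the last addition, and \eqref{eq:first} holds. The depth is still $O(\log^2n)$, whereas a classical algorithm for \eqref{eq:rec} has depth at least $2(n-2)$.

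Condition \eqref{eq:block} also admits fast multiplication. Compute the blocks other than $L_{32}$, and the inverse of $\hat L_{22}$, by any regular method. Then form $\hat L_{32}=(A_{32}-\hat L_{31}\hat L_{21}^T)\hat L_{22}^{-T}$, using Strassen's algorithm for both products. The first-order error of each product is bilinear in its factors, so \eqref{eq:block} holds near $D$ with a finite $\kappa$.

\paragraph{Communication Analysis.}
We no longer have individual classical products to count, so we measure the bilinear form that a segment contributes. As in \cite{SDH21}, dimensions of subspaces take the place of numbers of matrix entries. Pairing a decomposition with the matrix multiplication tensor is the device used in \cite{Derksen16} to compute its nuclear norm, which is related to stability in \cite{DL23}.

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Let $\Delta_1,\Delta_2,\Delta_3$ be the diagonal blocks of $D^{1/2}$. For small $m$-by-$m$ matrices $X,Y$, consider the input
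\[
A=LL^T,\qquad L=\begin{pmatrix}\Delta_1&&\\X&\Delta_2&\\Y&0&\Delta_3\end{pmatrix},
\qquad\text{so that}\quad A_{32}=YX^T.
\]
In this proof a vertex $v$ denotes its exact value, an analytic function of $(X,Y)$. We write its linear part as $v_X+v_Y$, with $v_X$ linear in $X$ and $v_Y$ linear in $Y$.

For an operation $v$, let $\Lambda_v(X,Y)$ be the derivative of $E_{32}$ with respect to an additive change of $v$, and let $W_v=\Lambda_v(0,0)$. Since $L$ is diagonal at the origin, $W_v$ is also the derivative of $\hat L_{32}\Delta_2$ there. The exact value of $\hat L_{32}\Delta_2$ is zero on our inputs. Take its mixed derivative along $(sX,tY)$ at $s=t=0$. The chain rule gives
\begin{equation}\label{eq:chain}
0=YX^T+\sum_vW_v\,N_v(X,Y).
\end{equation}
The first term comes from the input $A_{32}$. In the sum, $N_v$ is the Hessian of the operation $v$ at the origin, applied to the $s$- and $t$-derivatives of its operands. It is zero for additions and subtractions, and it equals $p_Xq_Y+p_Yq_X$ for $v=pq$.

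Let $\mathcal S$ be any set of multiplications, divisions and square roots. Take $\delta_v=u$ on $\mathcal S$ and $\delta_v=0$ elsewhere. Dividing \eqref{eq:block} by $u$ and letting $u\to0$ gives
\begin{equation}\label{eq:subset}
\Bigl\|\sum_{v\in\mathcal S}\Lambda_v\,v\Bigr\|_F\le\kappa\|X\|_F\|Y\|_F .
\end{equation}
Take $\mathcal S=\{v\}$ with $W_v\ne0$. Then $v$ vanishes near the origin whenever $X=0$ or $Y=0$. So $v$ is not a square root. If $v=p/q$, or if $v=pq$ with $q(0)\ne0$, then $p$ also vanishes on these two subspaces. In that case $p(0)=0$ and $p_X=p_Y=0$, so $N_v=0$.

Hence the sum in \eqref{eq:chain} may be restricted to the set $\mathcal P$ of multiplications $v=pq$ with $W_v\ne0$ and $p(0)=q(0)=0$. For $v\in\mathcal P$ the vanishing gives $p_Xq_X=p_Yq_Y=0$, so
\begin{equation}\label{eq:lead}
N_v=(p_X+p_Y)(q_X+q_Y),\qquad v(tX,tY)=t^2N_v(X,Y)+O(t^3).
\end{equation}
For $\mathcal S\subseteq\mathcal P$, define the trilinear form
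\[
T_{\mathcal S}(X,Y,Z)=-\sum_{v\in\mathcal S}N_v(X,Y)\,\langle W_v,Z\rangle,
\]
using the Frobenius inner product. Apply \eqref{eq:subset} at $(tX,tY)$, divide by $t^2$, and let $t\to0$. We obtain, for all $X,Y,Z$,
\begin{equation}\label{eq:norm}
|T_{\mathcal S}(X,Y,Z)|\le\kappa\|X\|_F\|Y\|_F\|Z\|_F .
\end{equation}

Cut the steps of each processor into at most $Q/M+1$ segments, each with at most $M$ transferred words. Fix a segment, and let $\mathcal S$ be the part of $\mathcal P$ evaluated in it. We associate with it three spaces of matrices, each of dimension at most $2M$.

Every word used in the segment is a function of the at most $2M$ words that are present at its start or are received during it. So the gradients in $X$ at the origin of all these words lie in a space $U_X$ of dimension at most $2M$. Likewise their gradients in $Y$ lie in a space $U_Y$.

Next, $W_v$ is a weighted sum over the paths from $v$ to the outputs. For $v\in\mathcal S$, split each path at its last vertex $h$ that is evaluated in the segment. This writes $W_v$ as a linear combination of matrices that depend only on $h$. Each such $h$ is an output or is used outside the segment, so it is sent during the segment or is in memory at its end. There are at most $2M$ such vertices. Hence the $W_v$ with $v\in\mathcal S$ lie in a space $U_Z$ of dimension at most $2M$.

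The value of $T_{\mathcal S}$ does not change if its arguments are projected orthogonally onto $U_X$, $U_Y$ and $U_Z$. Let $\mathbf e_{ij}$ be the matrix units, and let $\alpha_{ij},\beta_{ij},\zeta_{ij}$ be the norms of the projections of $\mathbf e_{ij}$ onto these three spaces. By \eqref{eq:norm},
\begin{equation}\label{eq:weights}
|T_{\mathcal S}(\mathbf e_{jk},\mathbf e_{ik},\mathbf e_{ij})|\le\kappa\,\alpha_{jk}\beta_{ik}\zeta_{ij}.
\end{equation}
We have $\|\alpha\|_F^2=\dim U_X$, and similarly for $\beta$ and $\zeta$. Therefore
\begin{equation}\label{eq:LW}
\sum_{i,j,k}\alpha_{jk}\beta_{ik}\zeta_{ij}=\langle\beta\alpha^T,\zeta\rangle\le\|\alpha\|_F\|\beta\|_F\|\zeta\|_F\le(2M)^{3/2}.
\end{equation}
By \eqref{eq:chain}, the forms $T_{\mathcal S}$ of all segments add up to $\langle YX^T,Z\rangle$. This equals $1$ at each of the $m^3$ triples $(\mathbf e_{jk},\mathbf e_{ik},\mathbf e_{ij})$. So \eqref{eq:weights} and \eqref{eq:LW} give
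\[
m^3\le\kappa\,P\,(Q/M+1)\,(2M)^{3/2},
\]
which is the first claim.

Now assume \eqref{eq:first}. The same limits, taken entrywise with $\mathcal S=\{v\}$, give
\begin{equation}\label{eq:entry}
|W_v(i,j)|\,|N_v(X,Y)|\le\kappa\sum_h|Y_{ih}||X_{jh}|\qquad\text{for all $v\in\mathcal P$ and all $i,j$.}
\end{equation}
Fix $(i,j,k)$. By \eqref{eq:chain}, some $v\in\mathcal P$ has $W_v(i,j)\,N_v(\mathbf e_{jk},\mathbf e_{ik})\ne0$. Evaluating \eqref{eq:entry} at $(\mathbf e_{jk},\mathbf e_{ik})$ shows that all other entries of $W_v$ vanish. It also follows from \eqref{eq:entry} that $N_v=\sum_hc_hY_{ih}X_{jh}$, with $c_k\ne0$. By \eqref{eq:lead} and the rank argument of Lemma~\ref{lem:operands}, the linear parts of the operands of $v$ are nonzero multiples of $Y_{ik}$ and $X_{jk}$. So $\alpha_{jk}=\beta_{ik}=\zeta_{ij}=1$ in the segment that contains $v$. Summing \eqref{eq:LW} over the segments gives $m^3\le P(Q/M+1)(2M)^{3/2}$, which is the second claim.
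\end{proof}

For example, let $M\le n^2$ and $2\le\omega_0<3$. Suppose that a regular sequential Cholesky algorithm has bandwidth cost $O((n/\sqrt M)^{\omega_0}M)$, the cost of Strassen-like multiplication with exponent $\omega_0$ \cite{BDHS12}. Then it can satisfy \eqref{eq:block} only with $\kappa=\Omega((n/\sqrt M)^{3-\omega_0})$.

\section{Conclusion}

In the standard model of rounding, every regular Cholesky algorithm with a componentwise backward error bound contains the classical recurrence with unit pivots. The classical communication bounds, including the sharp sequential constant, therefore follow from the error bound alone. Under the first-order form of that bound, the bandwidth lower bound survives up to a constant factor, but the depth bound does not. Under the blockwise normwise bound \eqref{eq:block}, our bandwidth bound weakens by the factor $\kappa$.

We do not know whether the dependence on $\kappa$ in Theorem~\ref{thm:trade} is optimal. Our proofs also do not cover programs whose control flow changes near every diagonal matrix, or guarantees that rely on the digits of floating point numbers. It would be interesting to settle these cases, and to find the analogues of the Main Theorem for sparse Cholesky and for LU decomposition.

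\begin{thebibliography}{99}\small
\bibitem{BDHS10} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, \emph{Communication-optimal parallel and sequential Cholesky decomposition}, SIAM J. Sci. Comput., 32 (2010). arXiv:0902.2537.
\bibitem{BDHS11} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, \emph{Minimizing communication in numerical linear algebra}, SIAM J. Matrix Anal. Appl., 32 (2011). arXiv:0905.2485.
\bibitem{BDHS12} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, \emph{Graph expansion and communication costs of fast matrix multiplication}, J. ACM, 59 (2012). arXiv:1109.1693.
\bibitem{BELV22} O. Beaumont, L. Eyraud-Dubois, J. Langou, and M. V\'erit\'e, \emph{I/O-optimal algorithms for symmetric linear algebra kernels}, in Proc. SPAA, 2022. arXiv:2202.10217.
\bibitem{Berkowitz84} S. J. Berkowitz, \emph{On computing the determinant in small parallel time using a small number of processors}, Inform. Process. Lett., 18 (1984).
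\bibitem{BDS17} G. Bilardi and L. De Stefani, \emph{The I/O complexity of Strassen's matrix multiplication with recomputation}, in Proc. WADS, 2017. arXiv:1605.02224.
\bibitem{DL23} Z. Dai and L.-H. Lim, \emph{Numerical stability and tensor nuclear norm}, Numer. Math., 155 (2023).
\bibitem{Demmel92} J. Demmel, \emph{Trading off parallelism and numerical stability}, Tech. Report UCB/CSD-92-702, UC Berkeley, 1992.
\bibitem{DDHK08} J. Demmel, I. Dumitriu, O. Holtz, and P. Koev, \emph{Accurate and efficient expression evaluation and linear algebra}, Acta Numer., 17 (2008).
\bibitem{Grade26} J. Demmel, G. Henry, I. Kozachenko, J. Langou, X. S. Li, J. Riedy, and J. Vanover, \emph{How to grade the accuracy of the BLAS}, arXiv:2609.12307, 2026.
\bibitem{Derksen16} H. Derksen, \emph{On the nuclear norm and the singular value decomposition of tensors}, Found. Comput. Math., 16 (2016).
\bibitem{Higham02} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
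\bibitem{HK81} J.-W. Hong and H. T. Kung, \emph{I/O complexity: The red-blue pebble game}, in Proc. STOC, 1981.
\bibitem{ITT04} D. Irony, S. Toledo, and A. Tiskin, \emph{Communication lower bounds for distributed-memory matrix multiplication}, J. Parallel Distrib. Comput., 64 (2004).
\bibitem{Miller75} W. Miller, \emph{Computational complexity and numerical stability}, SIAM J. Comput., 4 (1975).
\bibitem{Skeel80} R. D. Skeel, \emph{Iterative refinement implies numerical stability for Gaussian elimination}, Math. Comp., 35 (1980).
\bibitem{SLLG17} T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn, \emph{A tight I/O lower bound for matrix multiplication}, arXiv:1702.02017.
\bibitem{SCKD14} E. Solomonik, E. Carson, N. Knight, and J. Demmel, \emph{Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations}, in Proc. SPAA, 2014.
\bibitem{SDH21} E. Solomonik, J. Demmel, and T. Hoefler, \emph{Communication lower bounds of bilinear algorithms for symmetric tensor contractions}, SIAM J. Sci. Comput., 43 (2021). arXiv:1707.04618.
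\bibitem{Strassen73} V. Strassen, \emph{Vermeidung von Divisionen}, J. Reine Angew. Math., 264 (1973).
\end{thebibliography}

\end{document}
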